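\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\UB}{\mathsf{UB}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Ground states and conditioned free-energy of planar lattice proteins are hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that protein folding in the hydrophobic--polar (HP) model on the square lattice has no polynomial-time approximation scheme unless P${}={}$NP. For an absolute constant $\delta>0$, it is NP-hard to tell whether a sequence attains the parity upper bound on its number of contacts or misses it by a $\delta$ fraction. Hardness of the low-temperature and conditioned free-energy follows. Since the contacts form a planar graph, the reduction draws its hardness from excluded volume: the chain folds into rigid shapes, which must then be packed into a container.
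\end{abstract}

\section{Introduction}
How close to the lowest energy of a protein can an efficient algorithm provably get? Worah, Khot and Varadhan~\cite{wkv} recently studied protein free-energy conditioned on staying within a fixed fraction of the optimum. They model the protein as a spin system, obtain a guarantee that depends on the instance, and name an explicit approximation factor as the ideal. Their starting point is the view of folding as a constraint satisfaction problem on a lattice~\cite{hartnew}. The standard problem of this kind is Dill's HP model~\cite{dill,laudill}: fold a string over $\{\mathrm H,\mathrm P\}$ into a self-avoiding walk with as many H--H contacts as possible.

On the square lattice, Hart and Istrail~\cite{hi} gave a $1/4$-approximation in 1995. Newman~\cite{newman} improved this to $1/3$ in 2002, which is the best published ratio we know of. Crescenzi, Goldman, Papadimitriou, Piccolboni and Yannakakis~\cite{cgppy} proved that the exact optimum is NP-hard to compute, and Berger and Leighton~\cite{bl} did the same for the cubic lattice. Nayak, Sinclair and Zwick~\cite{nsz} obtained hardness of approximation for a related folding problem, using three dimensions, a larger alphabet and randomized reductions. These results, surveyed in~\cite{hartnew,il}, leave open whether the planar HP model has a polynomial-time approximation scheme (PTAS).

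There is good reason to expect one. The chain and its contacts form a planar graph, and planar optimization problems usually have approximation schemes, because discarding a small fraction of the graph breaks it into independent parts~\cite{lt,baker}. A reduction that passes information only through contacts runs into this obstacle.

We show that there is nevertheless no PTAS unless P${}={}$NP. Our reduction uses contacts only to build shapes. A loop that is forced to enclose almost the largest possible area must be almost a square, and such squares can be tied into rigid non-convex pieces. Long polar stretches between the pieces let any piece lie next to any other. The pieces then compete for room inside one large loop, and the pattern of this competition need not be planar.

The paper has two contributions: (1)~a way to program many specific, error-tolerant bonds with only two letters (Theorem~\ref{thm:bond}); and (2)~a deterministic gap reduction built from these bonds (Theorem~\ref{thm:red}), which gives the main result (Theorem~\ref{thm:main}). Section~\ref{sec:theory} states these results, Section~\ref{sec:app} applies them to free-energy, and Section~\ref{sec:disc} discusses their scope. The Methods section specifies the construction, and the supplement contains the proofs.

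\section{Theoretical Framework}\label{sec:theory}

\subsection{The HP Hamiltonian and the Main Theorem}
A \emph{fold} of $s\in\{\mathrm H,\mathrm P\}^n$ is an injective map $p:[n]\to\ZZ^2$ that sends consecutive residues to adjacent sites. A \emph{contact} is a pair of H residues that occupy adjacent sites and are not consecutive in $s$. Let $c(p)$ be the number of contacts, so that the energy is $-c(p)$, and let $\OPT(s)=\max_p c(p)$.

All our sequences begin and end with P. Each H then has at most two contacts, and each contact joins an odd position to an even one. This gives the parity bound of~\cite{hi}:
\[
\OPT(s)\le\UB(s):=2\min\bigl(\#\{\text{H at odd positions}\},\ \#\{\text{H at even positions}\}\bigr).
\]

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $\delta>0$ such that it is NP-hard to distinguish
\[
\OPT(s)=\UB(s)\qquad\text{from}\qquad\OPT(s)<(1-\delta)\,\UB(s).
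\]
For every fixed $\eps>0$, this holds with the same $\delta$ on sequences with $\UB(s)\ge n^{1-\eps}$. In particular, HP folding on the square lattice has no PTAS unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\subsection{Specific Bonds from Two Letters}
Any H attracts any other, so we first need a way to make a chosen part of the chain meet a chosen partner. Each bond is assigned a code word, and the chain contains $2k+1$ copies of that word, called \emph{plies}. The plies are divided into two \emph{halves}, of $k$ and $k+1$ plies. The bond is \emph{formed} in a fold if some contact joins its two halves.

\begin{theorem}[Specific bonds]\label{thm:bond}
For every $\eta\in(0,1/4]$ there is an integer $k$ with the following property. Given $B\ge2$, one can compute in time polynomial in $B$ a list of $B$ words of length $O_\eta(\log B)$, each with the same number $L$ of H's at even distances from one another, such that the following holds. Let $s$ consist of $2k+1$ copies of each word, in any order, each read in either direction, and padded by arbitrary runs of P. Then, for any division into halves, every fold with at least $(2k-\eta)BL$ contacts forms all but at most $15\eta B$ bonds.
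\end{theorem}

Stacking the plies of each bond in register gives $2kBL$ contacts. The theorem says that a fold with nearly this score must bring most pairs of halves together. Codes were used to control contacts in~\cite{cgppy,nsz}. Ours combine optical orthogonal codes~\cite{csw} with greedy edit-distance codes~\cite{sz} and the self-matching condition of~\cite{hs}.

\subsection{Rigid Shapes from Excluded Volume}
A \emph{bag} is a substring of the form
\[
E_1\;W\;E_2\;X\;E_1'\;E_2'.
\]
We call $W$ its \emph{wall} and $X$ its \emph{content}. For $i=1,2$, the parts $E_i$ and $E_i'$ carry the opposite halves of $\mu$ bonds, where $\mu$ is the \emph{multiplicity} of the bag. The bag is \emph{sealed} if, for each $i$, at least one of these bonds is formed. The two pairs interleave, and this traps the content behind the wall (Figure~\ref{fig}). We use bags to build four objects.
\begin{itemize}
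\item A \emph{cell} is a bag whose content is a run of P's that only just fits. It must fold into an approximate square.
\item A \emph{bin} consists of 18 cells tied into a rigid frame. Its cavity has two rows, and a thin slit lets the chain in.
\item A \emph{key} consists of two cells joined by a short run of P's.
\item A \emph{container} is a bag that holds all the bins and keys. Its area barely exceeds that of the bins, so most keys must go into cavities.
\end{itemize}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.85]
\draw[thick] (1.9,4.4)--(1.9,2.8)--(1.7,2.8)--(1.7,4)--(0,4)--(0,-0.4)--(4.4,-0.4)--(4.4,4)--(2.9,4)--(2.9,2.8);
\draw[gray] (2.9,2.8)--(2.9,2.5)--(4.1,2.5)--(4.1,-0.1)--(0.3,-0.1)--(0.3,0.5)--(3.8,0.5)--(3.8,1.1)--(0.3,1.1)--(0.3,1.7)--(3.8,1.7)--(3.8,2.2)--(2.4,2.2)--(2.4,2.8);
\draw[thick,->] (2.4,2.8)--(2.4,4.4);
\draw[red,line width=3pt] (1.9,3.1)--(2.4,3.1) (2.4,3.7)--(2.9,3.7);
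\begin{scope}[xshift=6.5cm,yshift=-0.2cm]
\foreach \x/\y in {0/0,1/0,2/0,3/0,4/0,5/0,0/1,0/2,0/3,1/3,2/3,3/3,4/3,5/3,3.82/1,4.82/1,3.64/2,4.64/2}
  \draw[fill=gray!30] (\x+0.04,\y+0.04) rectangle (\x+0.96,\y+0.96);
\foreach \i in {0,1,2}{
  \draw[fill=blue!15] (1.04+0.94*\i,1.04) rectangle (1.90+0.94*\i,1.90);
  \draw[fill=blue!15] (1.04+0.88*\i,2.16) rectangle (1.84+0.88*\i,2.96);
  \draw[thick] (1.45+0.91*\i,1.90)--(1.45+0.91*\i,2.16);}
\end{scope}
\end{tikzpicture}
\caption{Left: a bag, with its content in gray and its bonds in red. Right: a bin holding three keys. The ties of the bin are omitted and the offsets are exaggerated.}\label{fig}
\end{figure}

\subsection{The Reduction and Its Guarantees}
We reduce from a numerical problem with integer \emph{items} $v_1,\dots,v_{3T}$ and \emph{targets} $m_1,\dots,m_T$. A set of targets can be \emph{served} if each of them can be given three items that sum to it, with no item used twice. For some constant $\alpha\in(0,1)$, it is NP-hard to tell whether all targets or at most $(1-\alpha)T$ of them can be served (Lemma~\ref{lm:num}).

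One cell of a key grows with the value of its item and the other shrinks. The two rows of a cavity therefore impose opposite inequalities, which together force an equation. This device comes from Woeginger's reduction for vector packing~\cite{woe}; see also~\cite{ray}.

\begin{algorithm}[htb]
\caption{From numbers to an HP sequence (details in Methods)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} An instance of Lemma~\ref{lm:num} and a constant $\eps\in(0,1)$.
\STATE Set $\xi=\alpha/28$, $\eta=\xi/4000$, $K=T^{\lceil 62/\eps\rceil}$ and $B=85KT$.
\STATE Compute the $B$ words of Theorem~\ref{thm:bond}. Every bond below gets its own word.
\FOR{$j=1,\dots,K$}
\STATE Build a bin for every target and a key for every item.
\STATE Join these pieces by long runs of P and make them the content of container $j$.
\ENDFOR
\STATE Join the containers in series, and add $KT$ closing bonds between the two ends of the chain.
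\RETURN the resulting sequence $s$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee for the reduction]\label{thm:red}
Let $\delta=\eta/(2k)$ and let $T$ be even and sufficiently large. Algorithm~\ref{alg} runs in polynomial time, and $\UB(s)=2kBL\ge n^{1-\eps}$. Moreover:
\begin{enumerate}
\item If all targets can be served, then $\OPT(s)=\UB(s)$.
\item If $\OPT(s)\ge(1-\delta)\UB(s)$, then more than $(1-\alpha)T$ targets can be served.
\end{enumerate}
\end{theorem}
\noindent Theorem~\ref{thm:main} follows from Theorem~\ref{thm:red} and Lemma~\ref{lm:num}. All proofs are in Supplementary Section~\ref{sec:proofs}.

\section{Application: Conditioned Free-Energy of Lattice Proteins}\label{sec:app}
At inverse temperature $\beta$, the Gibbs measure gives weight $e^{\beta c(p)}$ to each fold with $p(1)=0$. With the sign convention of~\cite{wkv}, the free-energy density and its conditioned version are
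\[
\Psi_\beta(s)=\frac1n\log\sum_p e^{\beta c(p)},\qquad
\Psi_\beta(s;t)=\frac1n\log\sum_{p:\;c(p)\ge t\,\UB(s)}e^{\beta c(p)}.
\]

\begin{corollary}\label{cor}
Fix $\eps>0$, and let $\delta$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item For $\beta\ge n^\eps$, it is NP-hard to compute a number between $(1-\delta/2)\Psi_\beta(s)$ and $\Psi_\beta(s)$.
\item For $\beta\ge n^\eps$, no randomized polynomial-time algorithm samples the Gibbs measure within total variation distance $1/2$, unless $\mathrm{NP}=\mathrm{RP}$.
\item For every $\beta\ge0$ and $t\in[1-\delta,1]$, it is NP-hard to decide whether $\Psi_\beta(s;t)>-\infty$.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}
\paragraph{Where the hardness lies.}
In our instances the intended contacts are known in advance, and they are the same for every solution of the numerical problem. What is hard is deciding whether there is enough room to realize most of them. A separator in the contact graph does not help, because pieces that share no contact still exclude one another.

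\paragraph{Limitations.}
The constant $\delta$ is very small and we have not optimized it. The sequences have at least $n^{1-\eps}$ H's, but not a constant fraction of them. So the theorem does not rule out an approximation with additive error $\eps n$, and it does not cover the unconditioned free-energy at a fixed temperature. The proof uses the Jordan curve theorem and is specific to the plane. It makes no claim about the spin Hamiltonian of~\cite{wkv}.

\paragraph{Future directions.}
Unless P${}={}$NP, the best polynomial-time ratio lies between $1/3$ and $1-\delta$, and it remains to locate it. It would also be interesting to know whether sequences with $\UB(s)=\Omega(n)$ admit an approximation scheme.

\section*{Methods}
We specify $s$ by drawing its parts on the lattice and reading off the letters. Every residue outside a ply is a P.

\subsection*{Scales}
Let $T$ be even and large, and put
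\[
V=(10T)^7,\quad w=T^4,\quad S=T^{30},\quad \theta=T^{-10},\quad \sigma=10V\theta,\quad \zeta=\sqrt{w/S}=T^{-13}.
\]
Thus $\zeta\ll\theta\ll\sigma=O(T^{-3})$. Lengths given in steps or as multiples of $w$ are in lattice units. All other lengths of shapes are in units of $S$ steps. We partition the lattice into $w\times w$ \emph{blocks}.

\subsection*{Plies and tiles}
Let $r$ be a large constant depending on $\eta$, and put
\[
D=r^3,\quad F=8D,\quad k=\lceil 3F/\eta\rceil,\quad h=2k+1,\quad \ell=r^4(\lceil\log_2B\rceil+2),\quad L=r\ell.
\]
Lemma~\ref{lm:code} provides a family $\mathcal A$ of $r$-subsets of $\{0,\dots,D-1\}$ and words $u_1,\dots,u_B\in\mathcal A^\ell$. The \emph{segment} of $A\in\mathcal A$ has positions $0,\dots,4D-1$, with an H at $4a$ for each $a\in A$. A ply of bond $b$ consists of the segments of $u_b(1),\dots,u_b(\ell)$, with $F$ further P's at each end.

The \emph{tile} of a bond has its $h$ plies on consecutive rows, with corresponding H's in the same column. U-turns join the lower $k$ rows into one path, whose ends are led out at the bottom. They join the upper $k+1$ rows into another, whose ends are led out at the top. The tile has $2kL$ contacts. Since $\log B=O_\eps(\log T)$, it fits in a square of side $T$ steps.

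To put a bond between two strands that face each other, we place a tile between them, cut both strands, and lead the cut ends to the tile. We always position the tile so that the H's of its first ply have even coordinate sum.

\subsection*{Bags and cells}
A bag of side $a$ and multiplicity $\mu\le T$ is drawn in an $a\times a$ \emph{nominal square}. The wall runs $10w$ inside the boundary. At the middle of the top side it is interrupted by a \emph{neck} of three vertical strands, which are $3T$ steps apart and reach a further $w$ inwards.

The chain enters down the left strand ($E_1$). It turns back up, goes counterclockwise round the wall ($W$), and descends the right strand ($E_2$). After the content ($X$) it leaves up the middle strand. The lower half of this strand ($E_1'$) has $\mu$ bonds to the left strand, and its upper half ($E_2'$) has $\mu$ bonds to the right strand. The neck has $O(w)$ residues. We may rotate the drawing to put the neck on another side.

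A cell has $\mu=1$. Its content is a serpentine of P's that covers all but $O(wS)$ sites of the nominal square.

\subsection*{Bins}
For a target $m$, let $\lambda_1=3\sigma-m\theta$ and $\lambda_2=6\sigma+m\theta$. The bin has 18 cells of side~$1$, which we name by their lower left corners:
\[
(x,0),\ (x,3)\ \ (x=0,\dots,5);\qquad (0,1),\ (0,2);\qquad (4-\lambda_j,\,j),\ (5-\lambda_j,\,j)\ \ (j=1,2).
\]
They lie in $[0,6]\times[0,4]$ and surround a cavity whose rows have widths $3-\lambda_1$ and $3-\lambda_2$.

We \emph{link} consecutive cells of the C-shaped path formed by the first 14 cells, and we link the two shifted cells of each row. These 15 links are \emph{full}: the two nominal squares share a whole side. We also link $(5-\lambda_1,1)$ to $(5,0)$ and to $(5-\lambda_2,2)$. The 17 links form a tree, and every cell has a full link. Each link is realized by two bonds between the walls, called \emph{ties}, placed $20w$ from the two ends of the common edge.

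Take the squares bounded by the 18 walls, and add for each link the strip between the two walls that stops $19w$ short of the ends of the common edge. This \emph{body} is a topological disk. Every cell has an unlinked side, and we put its neck there, so all necks are on the boundary of the body. We join the cells in the clockwise order of their necks, by paths that follow this boundary within distance $w$.

\subsection*{Keys}
The key of an item $v$ has a \emph{large} cell of side $1-\sigma+v\theta$, followed by a run of P's of length $1/4$ (the \emph{leash}), followed by a \emph{small} cell of side $1-2\sigma-v\theta$.

We draw the small cell above the large one, with a vertical gap of $3\sigma$ and with the necks facing each other. The leash lies in a rectangle of width $1/2$ between the walls, centered on the lower neck. A horizontal hairpin takes up its spare length, so the same string can be drawn for any horizontal offset $O(\sigma)$ that is a multiple of $w$. The two free ends are led leftwards along their own walls and out of the rectangle. The body of the key consists of the rectangle and the two squares bounded by the walls.

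\subsection*{Assembly}
Bins and keys are called \emph{pieces}. The $2w$-neighborhood of the body of a piece, in the maximum norm, is a disk made of blocks. We call it the \emph{obstacle} of the piece, and we extend the two ends of the piece to midpoints of block sides on its boundary.

A container is a bag of side $\lceil\sqrt{24T}\rceil+10$ and multiplicity $T$. Let $\Sigma$ be the square $20w$ inside its nominal square. We extend the feet of the right and middle neck strands to midpoints of block sides on $\partial\Sigma$. The content lists the $4T$ pieces in a fixed order. Before, between and after them are \emph{connectors}, which are runs of $T^{37}$ P's.

The $K$ containers are drawn in a row, and the chain visits them from left to right. It starts with a long horizontal stretch to the left of the row. After the last container it returns above the row and runs alongside this stretch, to which it is attached by the $KT$ closing bonds.

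A bin has $36+34$ bonds, a key has $4$, and the neck of a container has $2T$. With the closing bonds, the total is $K(70T+12T+2T+T)=B$.

Drawings are translated only by multiples of $w$, which is even. The parities of the sites at the ends of each leash and connector are therefore known in advance, and we add one P to these runs where parity requires it. Thus $s$ depends only on the numerical instance, and not on a solution of it.

\appendix
\section{Supplementary Information}

\subsection{Notation}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$c(p),\ \OPT,\ \UB$ & Contacts of a fold, their maximum, the parity bound\\
$T,\ V,\ \alpha$ & Number of targets, bound on the numbers, numerical gap\\
$B,\ K$ & Numbers of bonds and of containers\\
$h=2k+1,\ \ell$ & Plies per bond, segments per ply\\
$r,\ L,\ F$ & H's per segment, H's per ply, padding of a ply\\
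$S,\ w$ & Unit of length and side of a block, in steps\\
$\theta,\ \sigma$ & Length that encodes the number $1$, clearance of a key\\
$\zeta$ & Accuracy to which cells and bins are rigid\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Lemma Statements for Algorithm~\ref{alg}}
The only hardness result we use is the following theorem of Petrank~\cite{pet}. There is a constant $\alpha_0\in(0,1)$ for which this problem is NP-hard. Given three disjoint $N$-element classes and a family of triples, each with one element from each class and with every element in at most three triples, distinguish whether there are $N$ disjoint triples or at most $(1-\alpha_0)N$.

\begin{lemma}[Numerical gap]\label{lm:num}
Let $\alpha=\alpha_0/9$. Given $3T$ items and $T$ targets of absolute value at most $(10T)^7$, it is NP-hard to distinguish whether all targets or at most $(1-\alpha)T$ targets can be served. We may assume that $T$ is even and larger than any given constant.
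\end{lemma}

\begin{lemma}[Codes]\label{lm:code}
Let $r$ be large in terms of $\eta$.
\begin{enumerate}
\item There is a family $\mathcal A$ of $2^r$ subsets of $\{0,\dots,D-1\}$, each of size $r$, such that $|A\cap\tau(A')|\le\eta r$ for all $A,A'\in\mathcal A$ and all maps $\tau(x)=\pm x+t$, unless $A=A'$ and $\tau$ is the identity.
\item In time polynomial in $B$ one can find $u_1,\dots,u_B\in\mathcal A^\ell$ with the following property. For any $b,b'$, possibly equal, consider a list of pairs $(i,j)$ with $u_b(i)=u_{b'}(j)$ and $(b,i)\ne(b',j)$. If the list is strictly monotone in each coordinate, then it has fewer than $\ell/r^4$ pairs.
\end{enumerate}
\end{lemma}

\begin{lemma}[Routing]\label{lm:route}
Let $O_1,\dots,O_M\subset\Sigma$, with $M=O(T)$, be disks made of blocks. Suppose that each has a perimeter of $O(S)$ steps and lies at least $2w$ from the others and from $\partial\Sigma$. Mark an entry and an exit on each $\partial O_i$, and two points $z,z'$ on $\partial\Sigma$, all at midpoints of distinct block sides. Then there are disjoint lattice paths in $\Sigma$, outside the disks, from $z$ to the entry of $O_1$, from the exit of each $O_i$ to the entry of $O_{i+1}$, and from the exit of $O_M$ to $z'$. Their total length is $O(T^2Sw)$ steps.
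\end{lemma}

For each sealed bag in a fold, fix contacts $e_ie_i'$ with $e_i\in E_i$ and $e_i'\in E_i'$. The \emph{cycle} of the bag consists of these two contacts, the chain from $e_1$ to $e_2$, and the chain from $e_1'$ to $e_2'$. It is a simple closed lattice curve that contains the wall. Call the bag \emph{proper} if its content lies inside its cycle.

\begin{lemma}[Enclosure]\label{lm:enc}
Suppose that some closing bond is formed. Of any two sealed containers, at least one is proper. Every sealed cell in a proper container is proper.
\end{lemma}

\begin{lemma}[Rigidity]\label{lm:rigid}
In any fold, each proper cell of side $a$ can be assigned an axis-parallel $a\times a$ square $Q$ so that:
\begin{enumerate}
\item The squares become pairwise disjoint when each is shrunk by $O(\zeta)$.
\item The cycle of the cell stays within $O(\zeta)$ of a unit-speed traversal of $\partial Q$.
\item If all cells of a bin are proper and all its ties are formed, then a single axis-preserving isometry maps its 18 nominal squares to within $O(\zeta)$ of their assigned squares.
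\end{enumerate}
\end{lemma}

\paragraph{Proof structure.}
Theorem~\ref{thm:bond} uses Lemma~\ref{lm:code}. Part~1 of Theorem~\ref{thm:red} uses Lemma~\ref{lm:route}. Part~2 uses Theorem~\ref{thm:bond} and Lemmas~\ref{lm:enc} and~\ref{lm:rigid}.

\subsection{Supplementary Detailed Proofs}\label{sec:proofs}

\subsubsection*{Proof of Lemma~\ref{lm:num} (numerical gap)}
\begin{proof}
We adapt the reduction to \textsc{4-Partition} in~\cite{gj}. Take an instance of Petrank's problem with $T$ triples. We may assume that every element occurs in a triple, so $N\le T\le3N$. Taking disjoint copies makes $T$ even and large.

Number each class $1,\dots,N$. Create one item for every occurrence of an element in a triple, and declare one occurrence of each element \emph{primary}. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors of $\ZZ^3$. An occurrence of element $x$ of class $j$ gets the vector $(\mathbf e_j,x\mathbf e_j,f)\in\ZZ^7$. Here $f=1,1,-2$ for primary items of classes $1,2,3$, and $f=0$ for all other items. The triple $(x_1,x_2,x_3)$ gets the target $(1,1,1,x_1,x_2,x_3,0)$.

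Three items sum to this target exactly when they are occurrences of $x_1,x_2,x_3$ and either all or none of them are primary. Now read the vectors as integers in base $10N$. Every coordinate of a sum of three items minus a target has absolute value less than $10N$, so this creates no new equations.

Given a perfect matching, serve its triples with the primary items and the other triples with the remaining items. Conversely, suppose that $T'$ targets are served. Only $3(T-T')$ items are unused, so at least $N-3(T-T')$ targets are served by primary items. Their triples are disjoint. In the negative case this gives $3(T-T')\ge\alpha_0N\ge\alpha_0T/3$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lm:code} (codes)}
\begin{proof}
For part~1, draw $2^{r+1}$ sets independently, each by taking $r$ uniform samples. Fix two of the draws $A,A'$, possibly the same one. Fix also one of the at most $4D$ maps $\tau$ for which $\tau(A')$ can meet $A$, excluding the identity if the draws are the same.

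If $|A\cap\tau(A')|>\eta r$, then at least $\eta r/3$ samples of $A$ each fall in a set of at most $2r$ values that is determined before the sample is taken. For different draws this set is $\tau(A')$. For the same draw it consists of the images of the earlier samples under $\tau$ and $\tau^{-1}$; here we use that $\tau$ has at most one fixed point and that each value lies in at most two pairs $(x,\tau x)$. The probability of any violation is therefore at most
\[
4^{r+1}\cdot4D\cdot2^r(2r/D)^{\eta r/3},
\]
which tends to $0$ as $r\to\infty$. A draw repeats a sample with probability at most $r^2/D=1/r$. So with positive probability there is no violation and at least $2^r$ draws have size $r$.

For part~2, put $t=\ell/r^4=\lceil\log_2B\rceil+2$ and choose the words one at a time. There are at most $2\binom{\ell}{t}^2\le2(er^4)^{2t}$ monotone lists of $t$ pairs, up to reversal. A uniformly random word matches a given earlier word along a given list with probability $2^{-rt}$. It matches itself along a list with no pair $(i,i)$ with probability at most $2^{-rt/3}$, because each index occurs at most twice and so some $t/3$ pairs are disjoint. For large $r$ we have $(er^4)^22^{-r/3}\le1/2$. The random word thus fails with probability at most $2B\cdot2^{-t}<1$. Since $\ell=O_\eta(\log B)$, exhaustive search over words and lists finds a good word in polynomial time.
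\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:bond} (specific bonds)}
\begin{proof}
Use the plies defined in Methods. Along the chain, two H's of one ply are at a distance divisible by $4$, and two H's of different plies are more than $2F$ apart. In particular HH and HPH do not occur, and every contact joins different plies.

The contacts form a graph of maximum degree two on the $hBL$ H's. Let $\Pi$ be the number of its components that are paths, counting single vertices. Then $c(p)=hBL-\Pi$, so the hypothesis says that
\begin{equation}\label{eq:pi}
\Pi\le(1+\eta)BL.
\end{equation}
Each H has two neighboring sites that are not occupied by its chain neighbors. Call these its \emph{slots}. Exactly $2\Pi$ slots are not used by contacts.

\textbf{Step 1: components are unit squares or almost straight paths.}
Suppose that contacts $xy$ and $yz$ meet at a right angle, and that $x$ and $z$ both have two contacts. The fourth corner of the unit square is adjacent to $x$ and $z$, so it is occupied. If it held a P, that residue would be a chain neighbor of both, giving HPH. So it holds an H, and the component is this square. Hence every cycle is a unit square, and a path $x_1,\dots,x_m$ does not turn at any of $x_3,\dots,x_{m-2}$.

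Each square meets at least three plies. Indeed, adjacent corners lie in different plies. If two opposite corners lie in one ply, then the chain between them and the diagonal form a closed curve that separates the other two corners, so those cannot share a ply.

Put a new vertex inside each square, join it to the corners, and contract each ply to a point. Euler's formula for bipartite planar graphs shows that there are at most $2hB$ squares. Planarity also shows that at most $3hB$ pairs of plies are in contact.

\textbf{Step 2: a long path forces parallel strands.}
Call an H \emph{deep} if it lies on a path and has at least $F+2$ vertices of that path on each side. By Step~1, at most $3F\Pi+8hB$ H's are not deep.

Put a deep H at the origin, with its path vertical. For $|y|\le F$, the H at $(0,y)$ has two vertical contacts, so its chain neighbors are at $(\pm1,y)$. We claim that for $1\le x\le F$ and $|y|\le F+1-x$, the chain runs straight from $(0,y)$ to $(x,y)$.

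Assume this for some $x<F$, and let $|y|\le F-x$. The chain does not end at $(x,y)$, because of the padding. It cannot continue to $(x,y\pm1)$, because two H's would then be at the odd distance $2x+1<2F$. So it continues to $(x+1,y)$, which proves the claim. The same holds to the left. Thus the strands through a deep H and through its two contacts are straight and parallel for $F$ steps in both directions.

\textbf{Step 3: few deep contacts are out of register.}
Call a contact \emph{aligned} if it joins corresponding H's in two plies of the same bond. Call it \emph{bad} if both ends are deep and it is not aligned.

Suppose two segments are straight and lie in adjacent parallel lines. By Lemma~\ref{lm:code}(1), either they share at most $\eta r$ contacts, or they encode the same set and lie exactly side by side. In the second case call them \emph{twins}. They are \emph{false twins} unless they have the same bond and the same index in $[\ell]$.

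Let $xx'$ be a bad contact, and let $Y\ni x$ and $Y'\ni x'$ be the segments of its ends. By Step~2 and $F=8D$, the segment $Y$ is straight. On the side of $x'$ it faces only residues of the ply of $x'$, and these belong to the padding or to at most two segments, both straight.

Suppose first that $Y$ and $Y'$ are not twins. Then $Y$ has no twin on this side. It has at most $2\eta r$ contacts there, and hence at least $r/2$ unused slots there. At most $4\Pi/r$ pairs of a segment and a side can have this property. They account for at most $8\eta\Pi$ bad contacts.

Otherwise $Y$ and $Y'$ are false twins. To count these, fix two plies and choose one contact from each pair of false twins between them. Thicken the two plies to disjoint disks on the sphere. The chosen contacts are disjoint arcs across the annulus between the disks, so they have the same cyclic order on both boundary circles. Each circle runs along its ply once forwards and once backwards. Cutting at the four turning points splits the contacts into at most four lists, each weakly monotone along both plies.

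A segment has at most two twins, so each list has a sublist, of at least a third of its length, that repeats no segment. Lemma~\ref{lm:code}(2) applies to this sublist. The two plies therefore have at most $12\ell/r^4$ pairs of false twins, each with $r$ contacts. Summing over the at most $3hB$ pairs of plies, we obtain
\begin{equation}\label{eq:bad}
\#\{\text{bad contacts}\}\le8\eta\Pi+36hBL/r^4.
\end{equation}

\textbf{Step 4: counting.}
Let $G$ be the graph of aligned contacts on the deep H's. The deep H's of a path form a subpath, so $G$ has at most $\Pi+\#\{\text{bad contacts}\}$ components.

Suppose that $U$ bonds are not formed. Group the H's by their bond and their position in its word. For a bond that is not formed, split each group into its two halves. This gives $(B+U)L$ groups, each of size at least $k$, and every component of $G$ lies in one group. At most $(3F\Pi+8hB)/k$ groups contain no deep H. Using \eqref{eq:bad}, $3F/k\le\eta$ and $h\le3k$, we get
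\[
(B+U)L\le(1+9\eta)\Pi+36hBL/r^4+24B.
\]
Since $h=O(r^3/\eta)$ and $L\ge r$, each of the last two terms is at most $\eta BL$ for large $r$. By \eqref{eq:pi},
\[
U/B\le(1+9\eta)(1+\eta)-1+2\eta\le15\eta.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lm:route} (routing)}
\begin{proof}
The argument is in the spirit of Pach and Wenger~\cite{pw}. We first draw curves and then move them onto the lattice.

Call a block of $\Sigma$ \emph{free} if it lies in no $O_i$. Any two free blocks are joined by a chain of $O(TS/w)$ free blocks: follow an L-shaped route and walk round each disk that it meets. Take a shortest-path tree of the free blocks, rooted at the block of $z$. Draw curves $\gamma_i$ from $z$ to the entry of $O_i$ that follow this tree and meet only at $z$. This is possible because a thickened tree is a disk.

Let $N_i$ be a thin neighborhood in $\Sigma$ of $\bigcup_{j\le i}(\gamma_j\cup O_j)$, with thickness increasing in $i$. Its boundary inside $\Sigma$ is an arc $C_i$ whose ends lie on $\partial\Sigma$, on either side of $z$. The arcs are disjoint. If the neighborhoods are thin enough, then $N_i$ avoids all later disks and $C_i$ meets $\gamma_{i+1}$ exactly once.

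The first curve is $\gamma_1$. For $i<M$, go from the exit of $O_i$ directly to $C_i$, follow $C_i$ to $\gamma_{i+1}$, and follow $\gamma_{i+1}$ to the entry of $O_{i+1}$. From the exit of $O_M$, go to $C_M$, follow it to $\partial\Sigma$, and run alongside $\partial\Sigma$ to $z'$. These curves are disjoint because the $N_i$ are nested. Each $C_i$ crosses each block side $O(M)$ times, so the curves cross each block side $O(T^2)$ times in total. They visit $O(T^2S/w)$ blocks.

Move the crossings on each block side to distinct lattice edges near its midpoint, keeping their order. Inside a block we must now realize a non-crossing matching of $O(T^2)$ terminals. Cut their cyclic order at a corner. Give a pair height $1$ if it encloses no other pair, and otherwise one more than the largest height it encloses. Join a pair of height $j$ by going $j$ steps inwards from both terminals and following the concentric square at that depth. Since $w\gg T^2$, these paths fit and are disjoint. Their total length is at most the number of sites in the visited blocks, which is $O(T^2Sw)$.
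\end{proof}

\subsubsection*{Proof of Lemma~\ref{lm:enc} (enclosure)}
\begin{proof}
Let $\Gamma$ be the cycle of a sealed bag. It visits $e_1,e_2,e_2',e_1'$ in this order. The chain through the content joins $e_2$ to $e_1'$. A second path joins $e_1$ to $e_2'$: it follows the chain backwards from $e_1$, crosses the contact of a formed closing bond, and follows the chain backwards to $e_2'$.

These two paths are disjoint, they meet $\Gamma$ only at their ends, and their ends alternate on $\Gamma$. So they lie on opposite sides of $\Gamma$. Consequently
\begin{equation}\label{eq:sep}
\Gamma\text{ separates the content from every residue before or after the bag.}
\end{equation}

If two sealed containers were both improper, then by \eqref{eq:sep} each of their cycles would lie inside the other, which is impossible.

Now take a sealed cell in a proper container. The cycle of the cell lies inside the cycle of the container, so the latter lies outside the former. The container's cycle consists of residues before and after the cell. By \eqref{eq:sep}, the content of the cell is inside the cell's cycle.
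\end{proof}

\subsubsection*{Proof of Lemma~\ref{lm:rigid} (rigidity)}
\begin{proof}
Measure lengths in units of $S$, so that $w$ steps have length $\zeta^2$. Every cell has side $a\in[1/2,1]$.

\textbf{Part 1.} The cycle $\Gamma$ of a proper cell has length at most $4a+O(\zeta^2)$. Regard each site of the content as a pixel of side $1/S$. These pixels have total area at least $a^2-O(\zeta^2)$, and they lie in the bounding box of $\Gamma$. If this box has sides $a_1$ and $a_2$, then
\[
a_1+a_2\le2a+O(\zeta^2),\qquad a_1a_2\ge a^2-O(\zeta^2).
\]
Hence $(a_1-a_2)^2=O(\zeta^2)$, and both sides equal $a+O(\zeta)$. Also $a_1a_2\le a^2+O(\zeta^2)$, so the content fills all but $O(\zeta^2)$ of the box.

Different cells have disjoint contents. Their boxes therefore overlap in area $O(\zeta^2)$, so one side of the overlap has length $O(\zeta)$. Taking $Q$ to be the $a\times a$ square concentric with the box proves part~1.

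\textbf{Part 2.} Since the box is almost full, there is a content site within $O(\zeta)$ of each corner. That site is inside $\Gamma$ and the corner is not, so $\Gamma$ passes within $O(\zeta)$ of each corner. Four such points cut $\Gamma$ into four arcs. An arc between adjacent corners has length at least $a-O(\zeta)$, and an arc between opposite corners has length at least $2a-O(\zeta)$. By the bound on the total length, every arc joins adjacent corners and has length $a+O(\zeta)$. All but $O(\zeta)$ of that length is spent moving forwards along the corresponding side. This proves part~2.

\textbf{Part 3.} In the drawing of a cell, the wall traverses the nominal boundary at unit speed, up to $O(\zeta^2)$. By part~2 there is an arc-length-preserving bijection $\pi$ from the nominal boundary to $\partial Q$ such that a wall residue drawn near $x$ is folded to within $O(\zeta)$ of $\pi(x)$.

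Consider linked cells with squares $Q_1,Q_2$ and maps $\pi_1,\pi_2$. Let $x,y$ be the ends of their common nominal edge. The two ties give
\begin{equation}\label{eq:tie}
\pi_1(x)=\pi_2(x)+O(\zeta),\qquad\pi_1(y)=\pi_2(y)+O(\zeta).
\end{equation}

Suppose the link is full. By part~1, an axis-parallel line separates $Q_1$ from $Q_2$ up to $O(\zeta)$. By \eqref{eq:tie}, both $\pi_1(x)$ and $\pi_1(y)$ are within $O(\zeta)$ of this line, and hence of one side of $Q_1$. Their distance along $\partial Q_1$ is $1$, so they are within $O(\zeta)$ of the two ends of that side. Thus $\pi_1$ sends corners to corners up to $O(\zeta)$, and it agrees up to $O(\zeta)$ with an axis-preserving isometry $\varphi_1$ of the plane. Every cell of the bin has a full link, so every cell has such an isometry.

Now take any link. By \eqref{eq:tie}, $\varphi_1^{-1}\varphi_2$ moves $x$ and $y$ by $O(\zeta)$. These points are at least $1/2$ apart on an axis-parallel line. So, up to a translation by $O(\zeta)$, the map $\varphi_1^{-1}\varphi_2$ is the identity or the reflection in that line. The reflection would make $Q_2$ cover most of $Q_1$, contrary to part~1. Hence $\varphi_1=\varphi_2+O(\zeta)$. The links connect all 18 cells, which proves part~3.
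\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:red} (the reduction)}
\begin{proof}
\textbf{Size.} All the drawings can be computed in polynomial time, and $n=O(KTS^2)\le KT^{62}\le K^{1+\eps}$. By the choice of the lengths of leashes and connectors, two residues have the same parity in $s$ exactly when their sites in the drawings have the same parity. Each tile has $(k+1)L$ H's on even sites and $kL$ on odd sites. Hence $\UB(s)=2kBL\ge K\ge n^{1-\eps}$.

\textbf{Completeness.} Suppose that all targets can be served. We fold every container in the same way. Arrange its $T$ bins in a grid inside a square of side $\lceil\sqrt{24T}\rceil+6$, away from $\partial\Sigma$.

If a target $m$ is served by $v+v'+v''=m$, then the three large cells of these items have total width $3-\lambda_1$, and the three small cells have total width $3-\lambda_2$. Put the large cells side by side on the floor of the cavity. Put the small cells against its ceiling, in the same order. The two cells of each key then have vertical gap $3\sigma$ and horizontal offset $O(\sigma)$, as the drawing of a key requires. All offsets are multiples of $w$. Since walls run $10w$ inside their nominal squares, the obstacles are more than $2w$ apart.

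In the unused margin of $\Sigma$, reserve a square of side $T^{19}$ steps for each of the $4T+1$ connectors. Apply Lemma~\ref{lm:route} to the reserved squares and the obstacles, taken alternately in the order of the chain. The resulting paths have $O(T^{36})$ steps, far fewer than a connector. We store the rest of each connector in its reserved square, as a hairpin folded back and forth. The length of a hairpin can be any even number, and the parity of the connector was chosen to be correct.

This gives a fold of $s$ in which every tile appears as drawn. It has at least $2kBL=\UB(s)$ contacts.

\textbf{Soundness.} Take a fold with at least $(1-\delta)\UB(s)=(2k-\eta)BL$ contacts.

\emph{Choosing a container.} By Theorem~\ref{thm:bond}, at most $15\eta B<\xi KT/3$ bonds are not formed. So some closing bond is formed, and at least two containers each have at most $\xi T$ unformed bonds in their neck and pieces. Both are sealed, since their multiplicity is $T$. By Lemma~\ref{lm:enc} one of them is proper, and we consider only this one. Its cycle has length at most $4\sqrt{24T}+O(1)$, so the bounding box of the cycle has area at most $24T+O(\sqrt T)$.

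Call a piece \emph{intact} if all its bonds are formed. At most $\xi T$ pieces are not intact, and we ignore them from now on. The cells of intact pieces are proper by Lemma~\ref{lm:enc}. We identify them with their squares from Lemma~\ref{lm:rigid}. Any two of these overlap in area $O(\zeta)$.

\emph{Most keys are inside bins.} Let $\rho=1/T$. For a bin with isometry $\varphi$ from Lemma~\ref{lm:rigid}(3), let
\[
R=\varphi\bigl([\rho,6-\rho]\times[\rho,4-\rho]\bigr).
\]
Its \emph{frame} is the image under $\varphi$ of $[0,6]\times[0,4]$ with $[1,4]\times[1,3]$ removed. The cells of the bin cover the frame except for area $O(\sigma)=o(\rho^2)$. The \emph{core} of a key cell is that cell shrunk by $\rho$ on each side.

A square of side $\rho$ centered on $\partial R$ is almost covered by the cells of the bin. One centered in a core is covered by the key cell. Since cells overlap in area $o(\rho^2)$, the curves $\partial R$ and the cores are pairwise disjoint. The rectangles $R$ are congruent, so none contains another, and they are disjoint. Each core lies inside one of them or outside all of them.

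All these sets lie in the bounding box of the container's cycle. If $J$ cores lie outside the rectangles, then
\[
(1-\xi)T\,(24-O(\rho))+J\,(1-O(\rho))\le24T+O(\sqrt T),
\]
so $J\le25\xi T$. There are at least $(6-2\xi)T$ cores. Hence at least $(6-27\xi)T$ cores lie inside rectangles.

\emph{A bin holds at most six cores.} Use the nominal coordinates of the bin. A key cell whose core is in $R$ lies in $[0,6]\times[0,4]$ and overlaps the frame in area $O(\sigma)$. So it lies within $O(\sigma)$ of $[1,4]\times[1,3]$. Its core has side more than $0.9$, and therefore contains one of the six points
\[
\{7/4,\ 5/2,\ 13/4\}\times\{5/3,\ 7/3\}.
\]
Cores are disjoint, so $R$ contains at most six. It follows that at least $(6-27\xi)T-5T=(1-27\xi)T$ bins contain exactly six.

\emph{A bin with six cores serves its target.} The leash keeps the two cells of a key within distance $1/4+O(\zeta)$. If one of them is in the cavity, then the core of the other meets $R$ and so lies in $R$. The six cells therefore come from three keys, with values $v,v',v''$, say.

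Three of the cells meet the line $y=5/3$ between the bin cells $(0,1)$ and $(4-\lambda_1,1)$. By Lemma~\ref{lm:rigid}(1) and (3), their sides sum to at most $3-\lambda_1+O(\zeta)$. The other three meet the line $y=7/3$, and their sides sum to at most $3-\lambda_2+O(\zeta)$.

Recall that $V\theta=\sigma/10$. Three key cells that include a large one have total side at least $3-5.3\sigma$, whereas $3-\lambda_2\le3-5.9\sigma$. So the three small cells are on the upper line and the three large cells are on the lower line. The two inequalities become
\[
(v+v'+v'')\theta\le m\theta+O(\zeta),\qquad-(v+v'+v'')\theta\le-m\theta+O(\zeta).
\]
Since $\zeta=o(\theta)$ and the numbers are integers, $v+v'+v''=m$.

Different bins contain different keys. So at least $(1-27\xi)T>(1-\alpha)T$ targets can be served.
\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor} (free-energy)}
\begin{proof}
Use Theorem~\ref{thm:main} with $\UB(s)\ge n^{1-\eps/2}$. There are at most $4^n$ folds with $p(1)=0$. For $\beta\ge n^\eps$ this gives
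\[
\OPT(s)\le\frac{n\Psi_\beta(s)}{\beta}\le\OPT(s)+\frac{n\log4}{\beta}=\OPT(s)+o(\UB(s)).
\]
An estimate as in part~1 therefore distinguishes the two cases of Theorem~\ref{thm:main}.

If $\OPT(s)=\UB(s)$, then the folds with fewer than $(1-\delta)\UB(s)$ contacts have Gibbs probability at most $4^ne^{-\beta\delta\,\UB(s)}=o(1)$. A sampler as in part~2 then returns a fold with at least $(1-\delta)\UB(s)$ contacts with probability at least $1/2-o(1)$. In the other case no such fold exists. This gives $\mathrm{NP}=\mathrm{RP}$.

Finally, the sum defining $\Psi_\beta(s;t)$ is nonempty in the first case and empty in the second, which proves part~3.
\end{proof}

\end{document}
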